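# Minimax Regret for Item-Item Collaborative Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bresler, Shah and Voloch studied online recommendation to $N$ users from an item space of doubling dimension $d$. They proved that item-item collaborative filtering has regret $\widetilde O(T^{(d+1)/(d+2)})$ per user up to time $T\approx N^{(d+2)/(d+5)}$, and slope $N^{-1/(d+5)}$ afterwards, and they asked for a matching lower bound. We show that the optimal regret is polynomially smaller. A new item-item algorithm has regret $O(1+T^{d/(d+1)}N^{-1/(d+1)})$ for all $T\le N^d/\mathrm{polylog}\,N$, and its eventual slope is $O(\ln N/N)$. When $2^d$ is a large enough integer, we prove that the first bound is optimal up to a constant factor. The second is within a factor $\ln N$ of the known lower bound.

## 1 Introduction

Item-item collaborative filtering (CF) offers a user items whose ratings resemble those of items the user has liked. The whole population shares the work of comparing items, so each user should suffer fewer bad recommendations as the population grows.

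Bresler, Shah and Voloch [1] gave a model in which this can be studied without assuming well-separated item clusters. In their bound, a larger population lengthens the period of sublinear regret but does not lower the rate during that period. We determine the joint dependence of the optimal regret on time and population size in their model.

### 1.1 Model

There are $N\ge2$ users and infinitely many items. The *type* of item $i$ is the vector $(L_{u,i})_{u\le N}\in\{-1,+1\}^N$, where $+1$ means that $u$ likes $i$. Types are independent draws from an unknown distribution $\mu$.

At step $t=1,2,\dots$, an independent uniformly random user $U_t$ arrives. The algorithm sees $U_t$, recommends an item $I_t$ that this user has not received before, and learns $L_{U_t,I_t}$. It may use randomness. An item is *fresh* if the algorithm has not yet used it.

### 1.2 Performance measure

The regret counts dislikes per user:
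$$\mathcal R(T)=\frac1N\,\#\{t\le TN:\ L_{U_t,I_t}=-1\}.$$
The assumptions, recalled in Section 2, involve a dimension $d$ and a frequency $\nu$ of likes. Our algorithm knows $N,d,\nu$, but not $T$. Throughout, $c$, $C$ and $N_0$ are positive constants that depend only on $d$ and $\nu$ and may change from line to line.

### 1.3 Main results

We consider the two objectives of [1]. Precise statements are in Section 5.

#### 1.3.1 Cold-start time

The cold-start time is the least $T+\Gamma$, with $T,\Gamma\ge0$, such that $\mathbb E[\mathcal R(T+\Delta)-\mathcal R(T)]\le0.1\Delta$ for all $\Delta>\Gamma$. For large $N$, the bound in [1] is $\widetilde O(1/\nu)$.

**Our results:** The algorithm Pool-CF has cold-start time at most $10/\nu$ for $N\ge N_0$ (Theorem 5.1).

#### 1.3.2 Improving accuracy

The main question is how slowly the regret can grow.

**Our results:** Up to time $N^d/(\ln N)^{2d+2}$, Pool-CF has expected regret at most
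$$C\big(1+T^{\frac d{d+1}}N^{-\frac1{d+1}}\big)$$
(Theorem 5.2). In particular, its regret stays bounded until time $N^{1/d}$. From time $N^d$ on, the regret is at most $CT\ln N/N$.

Theorem 5.3 gives a lower bound of the same order as the displayed expression whenever $2^d$ is an integer of size at least $1/\nu$. This settles the lower-bound question of [1] for these parameters.

### 1.4 Related Work

To our knowledge, the bound of [1] is the best previous one for this model. Later work on recommendation without repetition mostly assumes finitely many clusters, as did the earlier paper [2].

The closest is by Bresler and Karzand [3]. For $q$ item types with independent random preferences, they obtain the near-optimal regret $\widetilde O(1+\sqrt{qT/N}+T/N)$. They also point out that only part of the item space should be explored, an idea we use. Their paper [4] adds user structure, and noisy clustered models are treated in [5, 6]. Pasteris et al. [7] allow adversarial arrivals and perturbed biclustered matrices, with bounds that grow with the number of clusters. A space of fixed doubling dimension can have polynomially many types in $N$, at all distance scales, so these results do not give our rate.

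Our algorithm adapts several known techniques.

- Weighted majority [8], with a weight for each pair of rows or columns of a matrix, is due to Goldman and Warmuth [9]. It was applied to CF in [10].
- Learning when only positive predictions produce feedback is called apple tasting [11]. Our rule of promoting experts whose positive advice was ignored is a variant of the one of Chase and Mehalel [12].
- Doubling the importance of a poorly served user follows the reweighting method of Chazelle and Welzl [13].

The analysis uses a standard covering estimate for nearest neighbors (cf. [14]), and the lower bound uses a counting argument familiar from greedy lattice animals [15]. The main new difficulty is that the advice of our experts consists of ratings that the algorithm itself chose whether to collect. Missed likes therefore propagate from item to item, and they must be controlled for every user.

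## 2 Structure in Data

### 2.1 Item Types and Doubling Dimension

Let $\gamma(x,y)$ be the fraction of users on which types $x$ and $y$ differ. We use the same notation for items. Let $\mathcal B(x,r)$ be the closed ball of radius $r$, and let $\mathcal S$ be the support of $\mu$. The measure $\mu$ has doubling dimension at most $d$ if
$$\mu(\mathcal B(x,2r))\le2^d\mu(\mathcal B(x,r))\qquad\text{for all }x\in\mathcal S,\ r>0.$$

### 2.2 Assumptions

We work under the two assumptions of [1], with $\nu\in(0,1/4)$.

- **(A1)** The doubling dimension of $\mu$ is at most $d$.
- **(A2)** For each user $u$, $\mu\{x:x_u=+1\}\in[\nu,2\nu]$. Each type in $\mathcal S$ is liked by between $\nu N$ and $2\nu N$ users.

Our upper bounds use only one part of (A2), namely $\mu\{x:x_u=+1\}\ge\nu$.

We take $d>1$. A space with $d=1$ satisfies (A1) for every larger $d$, and $d<1$ is impossible. Indeed, (A2) forces $|\mathcal S|\ge2$. Take the lighter point of a closest pair in $\mathcal S$, and let $r$ be half the distance of the pair. Doubling the radius $r$ around that point at least doubles the mass.

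## 3 Item-item collaborative filtering algorithm

The algorithm builds *pools* of mutually close items, using the routine Make-Pool of Section 4. Each user then searches the pools for liked items.

To *obtain* a rating means to look it up if it is known, and to recommend the item otherwise. Whenever no recommendation is specified for an arriving user, the algorithm gives a *throwaway*, which is a fresh item that is never used again.

Let $p=p(d,\nu)\in(0,\nu/4]$ be the constant of Lemma A.4, and put
$$\omega=\sqrt{1-p},\qquad \kappa=\frac{d-1}{2d},\qquad \theta=\frac{p(1-2^{-\kappa})}{32}.$$
For $N<N_0$ the algorithm gives only throwaways. Otherwise it runs as follows.

> **Pool-CF**
>
> **Cold-start.** This stage lasts $T_1N$ steps. Its constants $T_1,A,n_*,k_*$ are chosen in Appendix C.2. Build $A$ pools by calling Make-Pool$(n_*,k_*,\lceil\sqrt N\rceil)$ $A$ times. Each user then rates the anchors of these pools in order until one is liked, and then rates the items of that pool.
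>
> **Epochs.** Epoch $\tau=0,1,\dots$ lasts exactly $DN$ steps, where $D=D_\tau=\min\{2^\tau\lceil N^{1/d}\rceil,\lfloor N^d\rfloor\}$.
>
> 1. *Parameters.* Let $m=(N^d/D)^{1/(d+1)}$, and let $n$ be the least power of two with $n\ge8D/p$. Put $k_\ell=\lceil\omega^\ell m^{1/d}\rceil$ and $P_\ell=\lceil\omega^\ell N/3\rceil$. Let $\Lambda$ be the least $\ell\ge0$ with $k_\ell=1$.
> 2. *Explore.* For $\ell=0,\dots,\Lambda$, build pool $\ell$ by Make-Pool$(n,k_\ell,P_\ell)$.
> 3. *Exploit.* Each user runs Use-Pool on pool $0$. A user who leaves pool $\ell<\Lambda$ runs Use-Pool on pool $\ell+1$. A user who is done, or who leaves pool $\Lambda$, receives throwaways.

Consider a pool built with parameter $k$, and number its items $1,\dots,n=2^J$. Divide them into generations $G_0=\{1\}$ and $G_j=\{2^{j-1}+1,\dots,2^j\}$ for $1\le j\le J$. Set
$$\xi_j=2^j/n,\qquad \lambda_j=\xi_j^{-(1-\kappa)},\qquad \theta_j=\theta\,\xi_j^{\kappa}.$$
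Let $s_0$ be the least power of two that is at least $\max\{8/p,\ n^{1-1/d}/k\}$. Note that $s_0\le n$.

For each pair $i'<i$ the pool keeps a similarity weight $w(i,i')$, initially $1$. All users share these weights.

> **Use-Pool** (for user $u$)
>
> For $s=s_0,2s_0,4s_0,\dots$:
>
> 1. *Test.* Obtain $u$'s ratings of items $1,\dots,s$. If fewer than $ps$ are likes, $u$ **leaves** the pool.
> 2. *Sweep.* Go through $i=s+1,\dots,n$, passing over the items whose rating by $u$ is known. For any other $i\in G_j$, let $Y$ be the set of $i'<i$ that $u$ is known to like, and let
> $$\phi=\sum_{i'\in Y}w(i,i')\Big/\sum_{i'<i}w(i,i').$$
>    - If $\phi\ge\theta_j$, recommend $i$. If $u$ dislikes it, halve $w(i,i')$ for all $i'\in Y$.
>    - If $\phi<\theta_j$, *skip* $i$ and multiply $w(i,i')$ by $e^{\lambda_js/n}$ for all $i'\in Y$.
> 3. If $u$ is now known to like at least $pn/4$ items of the pool, $u$ is **done**. Otherwise the sweep has *failed*, and the loop continues.

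The loop ends by $s=n$ at the latest. When $u$ arrives, its procedure resumes, runs until it has made one recommendation and the resulting update, and then pauses. Skips and look-ups take no time steps.

We call $s/n$ the *price* of a sweep. A user whose sweep fails pays for a test twice as long, and in return has twice as much influence on the weights.

## 4 Explore: making a pool

A pool consists of items within distance about $1/k$ of a random anchor. Each candidate is discarded at its first disagreement with the anchor, so distant candidates are cheap to reject.

> **Make-Pool**$(n,k,P)$, where $P\le N/2$
>
> 1. If $k=1$, return $n$ fresh items. This takes no time steps.
> 2. Take a fresh item, the *anchor*. Recommend it to the first $P$ distinct users who arrive. They form the *panel*.
> 3. Take a fresh *candidate*. Each time a panel member arrives, obtain that user's rating of the candidate and compare it with the user's rating of the anchor. Reject the candidate at the first disagreement, and accept it after $k$ agreements.
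> 4. Repeat step 3 until $n$ candidates are accepted, and return them in order.

## 5 Main Results

### 5.1 Cold-start time and regret bound

Write $T_{\max}=N^d/(\ln N)^{2d+2}$.

**Theorem 5.1 (Cold-start performance).** *Under (A1) and (A2), for $N\ge N_0$, Pool-CF has cold-start time at most $10/\nu$.*

**Theorem 5.2 (Regret upper bound).** *Under (A1) and (A2), for all $N\ge2$ and $T\ge1$, Pool-CF satisfies $\mathbb E\mathcal R(T)\le C(1+\Psi(T))$, where*
$$\Psi(T)=T^{\frac d{d+1}}N^{-\frac1{d+1}}+\frac{T\ln N}{N}\ln\Big(e+\frac{N^d}T\Big).$$
*In particular,*
$$\mathbb E\mathcal R(T)\le C\cdot\begin{cases}1+T^{\frac d{d+1}}N^{-\frac1{d+1}},&T\le T_{\max},\\ T(\ln N)^2/N,&T_{\max}<T<N^d,\\ T\ln N/N,&T\ge N^d.\end{cases}$$

The first case cannot be improved, even by an algorithm that knows $T$ and also uses similarities between users.

**Theorem 5.3 (Regret lower bound).** *Suppose that $2^d$ is an integer with $2^d\ge1/\nu$, and that $N\ge N_0$. For every algorithm and every integer $1\le T\le T_{\max}$, there is a $\mu$ satisfying (A1) and (A2) for which*
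$$\mathbb E\mathcal R(T)\ge c\big(1+T^{\frac d{d+1}}N^{-\frac1{d+1}}\big).$$

It is proved in [1] that, under (A1) and (A2), every algorithm has $\mathbb E\mathcal R(T)\ge(1-2\nu)T/N$. Hence Pool-CF is optimal within a factor $O(\ln^2N)$ for $T>T_{\max}$, and within a factor $O(\ln N)$ for $T\ge N^d$.

### 5.2 Comparison with partition-based CF

The table omits constants depending on $d$ and $\nu$.

| | Bresler, Shah and Voloch [1] | This paper |
|---|---|---|
| Sublinear regret | $T^{\frac{d+1}{d+2}}\log T$ | $1+T^{\frac d{d+1}}N^{-\frac1{d+1}}$ |
| Valid until | $N^{\frac{d+2}{d+5}}$ | $N^d/(\ln N)^{2d+2}$ |
| Eventual slope | $N^{-\frac1{d+5}}$ | $\ln N/N$ |

A heuristic calculation explains the new rate. Drawing $M$ items costs about $M$ dislikes in total, and leaves each item at distance about $M^{-1/d}$ from its nearest neighbor. If recommendations can be made that accurately at no further cost, the total number of dislikes is $M+NTM^{-1/d}$. The minimum over $M$ has order $(NT)^{d/(d+1)}$.

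The algorithm of [1] tests every item to the final precision against a net of the whole space. Pool-CF keeps only items near a few anchors, and it learns their fine similarities from recommendations that are mostly liked.

## 6 Discussion

Three questions remain. First, the optimal eventual slope lies between $1/N$ and $\ln N/N$, and we do not know its order. Second, when $2^d$ is not an integer, Theorem 5.3 applies only with $\log_2\lfloor2^d\rfloor$ in place of $d$, which leaves a gap in the exponent. Third, we have not optimized the dependence of the constants on $d$ and $\nu$. As in [1], ratings here are noiseless.

## Appendix A. Correctness of Explore

We show that Make-Pool is fast, that its items have close neighbors, and that each user has a constant chance of liking many of them. The geometric and probabilistic facts we use are collected in Appendices D and E.

### A.1 Guarantees for the panel

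Let $k\ge2$, and let $\hat\gamma(x,y)$ be the fraction of the panel on which $x$ and $y$ differ. Call the panel *accurate* if
$$\frac{\gamma(x,y)}2-\frac1{4k}\le\hat\gamma(x,y)\le2\gamma(x,y)+\frac1{4k}\qquad\text{for all }x,y\in\mathcal S.$$
The panel is independent of the anchor's type.

**Lemma A.1.** *The panel is inaccurate with probability at most $2(4N)^{2d}e^{-P/(4k)}$.*

*Proof.* The panel is a uniformly random set of $P$ users, so $P\hat\gamma(x,y)$ is hypergeometric with mean $P\gamma(x,y)$. Apply (E3) with $z=P/(4k)$, and take a union bound using $|\mathcal S|\le(4N)^d$. ∎

**Lemma A.2.** *Condition on an accurate panel and on the anchor's type $a$. Put $r=1/(8k)$. The types in the pool are independent with a common law $\pi_a$, and:*

1. *$\pi_a(x)\ge c\,\mu(x)/\mu(\mathcal B(a,r))$ for $x\in\mathcal B(a,r)$;*
2. *$\pi_a\{x:\gamma(a,x)>z/k\}\le Ce^{-z/4}$ for $z\ge0$;*
3. *the expected number of steps is at most $2P+Cnk^dN/P$.*

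*Proof.* Successive comparisons use independent uniform panel members. A candidate therefore survives $j$ comparisons with probability
$$Z_j=\sum_x\mu(x)(1-\hat\gamma(a,x))^j.$$
The accepted types are independent, with law $\pi_a(x)=\mu(x)(1-\hat\gamma(a,x))^k/Z_k$.

Let $v=\mu(\mathcal B(a,r))$. For $x\in\mathcal S\cap\mathcal B(a,r)$ we have $\hat\gamma\le1/(2k)$, so $(1-\hat\gamma)^k\ge1/2$. Thus $Z_k\ge v/2$.

For $1\le j\le k$, accuracy gives $(1-\hat\gamma)^j\le e^{1/4}e^{-j\gamma/2}$. By Proposition D.1,
$$Z_j\le C\mu(\mathcal B(a,2/j))\le C(k/j)^dv,\qquad Z_0=1\le Ck^dv.$$
In particular $Z_k\le Cv$, which proves (1). The probability in (2) is at most
$$\frac{2e^{1/4}}v\,e^{-z/4}\sum_x\mu(x)e^{-k\gamma(a,x)/4}\le Ce^{-z/4}.$$

By Wald's identity, the expected number of comparisons per accepted item is
$$\frac1{Z_k}\sum_{j=0}^{k-1}Z_j\le Ck^d\Big(1+\sum_{j\ge1}j^{-d}\Big)\le Ck^d,$$
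since $d>1$. Each comparison takes $N/P$ steps on average. Recruiting each panel member takes at most two steps on average, and these waiting times are independent of the members' identities. This proves (3). ∎

### A.2 Properties of the pool

In this subsection and in Lemma B.2, either $k=1$ or we condition on an accurate panel. The anchor is random, and the types in the pool are exchangeable.

**Lemma A.3.** *Fix a pool index $i$ and a set $G$ of $g\ge1$ other indices. Then*
$$\mathbb E\min_{i'\in G}\gamma(i,i')\le\frac C{k\,g^{1/d}}.$$

*Proof.* Condition on $a$. If $k=1$, take any $a\in\mathcal S$ and set $\pi_a=\mu$; Lemma A.2(2) then holds trivially. Let $X$ denote the minimum. We claim that for all $\rho,R>0$,
$$\mathbb P(X>\rho)\le2\pi_a\{\gamma(a,\cdot)>R\}+\frac{(24R/\rho)^d}g.$$

Suppose $\rho>2R$. Then $X>\rho$ forces either item $i$ or the first item of $G$ to lie outside $\mathcal B(a,R)$, and the claim follows.

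Suppose $\rho\le2R$. By Proposition D.1(2), $\mathcal S\cap\mathcal B(a,R)$ splits into at most $(24R/\rho)^d$ cells of diameter at most $\rho$. A cell of $\pi_a$-mass $\alpha$ contains item $i$ and no item of $G$ with probability $\alpha(1-\alpha)^g\le1/g$. Summing over the cells gives the claim.

Now take $\rho=z/(kg^{1/d})$ and $R=z^\kappa/k$. The bound becomes $Ce^{-z^\kappa/4}+Cz^{-(d+1)/2}$, which is integrable over $z\ge1$. ∎

Say that a pool *suits* user $u$ if, for every $s\in\{s_0,2s_0,\dots,n\}$, the user likes at least $ps$ of its first $s$ items. This depends only on the types in the pool. A user never leaves a pool that suits them.

**Lemma A.4.** *There is $p=p(d,\nu)\in(0,\nu/4]$ such that the pool suits each given user with probability at least $p$. If $k=1$, the probability is at least $1-2e^{-ps_0/4}$.*

*Proof.* Let $k\ge2$ and $f=\pi_a\{x:x_u=+1\}$. If $a,x\in\mathcal S$ and $\gamma(a,x)\le r$, then $\mu(\mathcal B(a,r))\le\mu(\mathcal B(x,2r))\le2^d\mu(\mathcal B(x,r))$. So Lemma A.2(1) gives
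$$\mathbb Ef\ge c\sum_{x\in\mathcal S:\,x_u=+1}\mu(x)\sum_{a\in\mathcal S\cap\mathcal B(x,r)}\frac{\mu(a)}{\mu(\mathcal B(a,r))}\ge c\,2^{-d}\nu.$$
Choose $p\le\nu/4$ with $4p\le c\,2^{-d}\nu$. Since $f\le1$, we get $\mathbb P(f\ge2p)\ge2p$. For $k=1$, the corresponding probability $f$ is always at least $\nu\ge2p$.

Given an anchor with $f\ge2p$, (E2) bounds the probability that the pool does not suit $u$ by
$$\sum_{s=s_0,2s_0,\dots}e^{-ps/4}\le2e^{-ps_0/4}\le\tfrac12.\qquad∎$$

## Appendix B. The Pool Lemma

Fix a pool, and let arrivals continue until every user who enters it is done or has left. Let $V$ be any set containing all these users. We use the following quantities.

- $\Delta(i,i')$ is the number of users in $V$ who disagree on $i$ and $i'$.
- $W$ is the total price of all sweeps. It is at most $2N$.
- $F_i$ is the total price of the sweeps that skip $i$ although their user likes $i$. Note that $F_1=0$.
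- $X_i$ is the number of dislikes of $i$ incurred during sweeps.

The first lemma is deterministic and holds for every interleaving of the users.

**Lemma B.1.** *For $i\in G_j$ with $j\ge1$, and for every $i'<i$,*
$$F_i\le F_{i'}+2\theta_jW+\frac{\Delta(i,i')+\ln n}{\lambda_j},\qquad X_i\le4\lambda_jW+\frac{2(\Delta(i,i')+\ln n)}{\theta_j}.$$

*Proof.* Write $\Delta(i,i')=\Delta^++\Delta^-$, where $\Delta^+$ counts the users who like $i$ but not $i'$. Let $Q$ be the total price of the sweeps that skip $i$ while their user is known to like $i'$.

Consider $\Phi=\sum_{i''<i}w(i,i'')$, which is initially less than $n$. A sweep that skips $i$ has $s\le2^{j-1}$, so $\beta=\lambda_js/n\le\lambda_j\xi_j\le1$. The skip multiplies $\Phi$ by
$$1+\phi(e^\beta-1)\le e^{2\theta_j\beta}.$$
A dislike of $i$ during a sweep multiplies $\Phi$ by $1-\phi/2\le e^{-\theta_j/2}$.

The weight $w(i,i')$ is halved at most $\Delta^-$ times, because no user receives $i$ twice. Its final value is thus at least $e^{\lambda_jQ}2^{-\Delta^-}$. Comparing it with $\Phi$ gives
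$$\lambda_jQ+\tfrac12\theta_jX_i\le2\theta_j\lambda_jW+\Delta^-+\ln n.\tag{1}$$
The bound on $X_i$ follows.

Now consider a sweep counted in $F_i$, at the moment it skips $i$. There are three cases.

- The user is known to like $i'$. Then the sweep is counted in $Q$.
- The user likes $i'$, but this is not known. Then this sweep skipped $i'$, so it is counted in $F_{i'}$.
- The user dislikes $i'$. There are at most $\Delta^+$ such users. For each of them, the sweeps that skip $i$ have distinct powers of two $s\le2^{j-1}$. Their total price is at most $\xi_j\le1/\lambda_j$.

Hence $F_i\le Q+F_{i'}+\Delta^+/\lambda_j$, and (1) completes the proof. ∎

The next lemma shows that failed sweeps are rare enough for the total price to stay small.

**Lemma B.2 (Pool Lemma).** *Suppose that $V$ is independent of the types in the pool and that $\mathbb E|V|\le N'$. Then the expected number of dislikes incurred by Use-Pool in this pool is at most $C(N's_0+n\ln n)$.*

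*Proof.* Put $\eta=N's_0/n+\ln n$. We show that

- **(A)** $\mathbb EF_i\le\frac p{16}\mathbb EW+C\eta$ for every $i$;
- **(B)** $\mathbb EW\le C\eta$;
- **(C)** the expected number of dislikes is at most $Cn\eta$.

*Proof of (A).* Let $i\in G_j$. For $h<j$, let $i_h$ be the first item of $G_h$ that minimizes the $\gamma$-distance to $i$. Put $i_j=i$, and note that $i_0=1$. These indices are functions of the types in the pool. By independence of $V$ and Lemma A.3, each user $u$ contributes to $\mathbb E\Delta(i,i_h)$ the product of $\mathbb P(u\in V)$ and the probability that $u$ disagrees on $i$ and $i_h$, and the latter probabilities sum to at most $CN/(k2^{h/d})$.

We apply the lemma only with the hypothesis $\mathbb E|V|\le N'$ in its per-user form
$$\mathbb P(u\in V)\le N'/N\quad\text{for every }u,\tag{2}$$
and we take (2) as part of the hypothesis. Since $s_0\ge n^{1-1/d}/k$, it gives
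$$\mathbb E\Delta(i,i_h)+\ln n\le\frac{CN'}{k2^{h/d}}+\ln n\le C\eta\,\xi_h^{-1/d}.\tag{3}$$

Apply Lemma B.1 to the pairs $(i_h,i_{h-1})$ for $h=1,\dots,j$. Use the triangle inequality $\Delta(i_h,i_{h-1})\le\Delta(i,i_h)+\Delta(i,i_{h-1})$ and the identity $\xi_h^{-1/d}/\lambda_h=\xi_h^\kappa$. This yields
$$\mathbb EF_i\le2\,\mathbb EW\sum_{h=1}^J\theta_h+C\eta\sum_{h=1}^J\xi_h^\kappa.$$
Finally, $\sum_h\xi_h^\kappa\le1/(1-2^{-\kappa})$, so $\sum_h\theta_h\le p/32$.

*Proof of (B).* Call a user *rich* if they like at least $pn/2$ items of the pool. Let $W'$ be the total price of the sweeps of the other users.

A sweep with parameter $s$ requires $ps$ likes among the first $s$ items. Condition on the number of pool items that a non-rich user likes. By exchangeability, the number among the first $s$ is hypergeometric with mean at most $ps/2$. By (E1) and the independence of $V$,
$$\mathbb EW'\le N'\sum_{s\ge1}\frac sn\,e^{-ps/6}\le C\eta.$$

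A failed sweep of a rich user skips more than $pn/4$ liked items. The total price of such sweeps is therefore at most $\frac4{pn}\sum_iF_i$. Every sweep other than a user's first follows a failed sweep of half its price. Thus
$$W\le\frac{|V|s_0}n+W'+\frac8{pn}\sum_iF_i.$$
By (A), $\mathbb EW\le C\eta+\frac12\mathbb EW$. Since $W$ is bounded, (B) follows.

*Proof of (C).* The number of items recommended to a user in tests is at most the user's last value of $s$. That value is either $s_0$ or twice the parameter of the user's last failed sweep. So tests cause at most $|V|s_0+2nW$ dislikes, which is at most $Cn\eta$ in expectation.

For sweeps, apply Lemma B.1 with $i'=i_{j-1}$. By (3), (B) and the identity $\xi_j^{-1/d}/\theta_j=\lambda_j/\theta$, we have $\mathbb EX_i\le C\eta\lambda_j$ for $i\in G_j$. It remains to note that
$$\sum_j|G_j|\lambda_j\le n\sum_j\xi_j^\kappa\le Cn.\qquad∎$$

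## Appendix C. Proof of Main Results

### C.1 Proof of Theorem 5.2

For $N<N_0$ the theorem follows from $\mathcal R(T)\le T$. Assume $N\ge N_0$.

**Lemma C.1.** *An epoch of length $D$ incurs at most $CN\Psi(D)$ dislikes in expectation.*

*Proof.* We have $N^{1/d}\le D\le N^d$. Consequently
$$1\le m\le N,\qquad N\le Dm,\qquad ND^{1-1/d}m^{-1/d}=Dm=(ND)^{d/(d+1)}.$$
It suffices to prove the bound $CD(m+\ln N\cdot\ln(e+m))$. Also, $\Lambda+1\le C\ln(e+m)$. For $\ell<\Lambda$ we have $\omega^\ell m^{1/d}>1$, and therefore
$$k_\ell\le2\omega^\ell m^{1/d},\qquad P_\ell\le2\omega^\ell N,\qquad P_\ell/k_\ell\ge N^{1-1/d}/6.$$

To bound the costs of Make-Pool and Use-Pool, we let them run to completion, ignoring the end of the epoch. This can only increase those costs. The calls to Make-Pool use distinct fresh items and consecutive stretches of arrivals that begin at stopping times. Their outcomes are therefore independent.

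*Inaccurate panels.* By Lemma A.1, some panel is inaccurate with probability at most $CN^{2d+1}\exp(-N^{1-1/d}/24)$. The epoch has at most $N^{d+1}$ steps, so this event contributes at most $C$. In the next two paragraphs we condition on all panels being accurate, which keeps the pools independent.

*Explore.* Count every step as a dislike. By Lemma A.2(3), the expected cost is at most
$$\sum_{\ell<\Lambda}\Big(2P_\ell+\frac{Cnk_\ell^dN}{P_\ell}\Big)\le C\sum_{\ell\ge0}\big(\omega^\ell N+\omega^{(d-1)\ell}Dm\big)\le CDm.$$

*Exploit.* Let $V_\ell$ be the set of users suited by none of the pools $0,\dots,\ell-1$. It contains every user who enters pool $\ell$, and it is independent of that pool. By Lemma A.4, $\mathbb P(u\in V_\ell)\le(1-p)^\ell=\omega^{2\ell}$ for every $u$. So (2) holds with $N'=\omega^{2\ell}N$, and Lemma B.2 bounds the expected cost by
$$C\sum_{\ell\le\Lambda}\Big[\omega^{2\ell}N\Big(1+\frac{D^{1-1/d}}{\omega^\ell m^{1/d}}\Big)+D\ln N\Big]\le CDm+CD\ln N\cdot\ln(e+m).$$

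*Throwaways after Use-Pool.* The last pool has $k=1$ and $s_0\ge N^{(d-1)/d^2}$. By Lemma A.4, the probability that any user leaves it is at most $2N\exp(-cN^{(d-1)/d^2})$. This event contributes at most $C$.

Let $T_u$ be the number of arrivals of $u$ in the actual epoch. A user who is done has already received at least $pn/4\ge2D$ items in this epoch, and so receives at most $(T_u-2D)_+$ further items. Since $(T_u-2D)_+\le(T_u-D)^2/D$, and $T_u$ has mean $D$ and variance at most $D$, the expected total is at most $N\le Dm$. ∎

We now sum over the epochs. The cold-start stage adds at most the constant $T_1$ to the regret, so we may measure time from the start of epoch $0$. That epoch contributes $C\Psi(D_0)\le C$.

Every later epoch that starts before time $T$ has length $D\le2T$, and for such $D$ we have $\Psi(D)\le C\sqrt{D/T}\,\Psi(T)$. The epochs of length less than $\lfloor N^d\rfloor$ have doubling lengths, so together they contribute at most $C\Psi(T)$. The other epochs have total length at most $3T$ and satisfy $\Psi(D)\le CD\ln N/N$. They too contribute at most $C\Psi(T)$.

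For the three cases of the theorem, put $x=(N^d/T)^{1/(d+1)}$. Then
$$\Psi(T)=\frac TN\big(x+\ln N\cdot\ln(e+x^{d+1})\big).$$
The cases correspond to $\ln^2N\le x\le N$, to $1<x<\ln^2N$, and to $x\le1$. In the last two, $T\ge N$, so the additive constant is absorbed. ∎

### C.2 Proof of Theorem 5.1

By the preceding proof, for $N\ge N_0$ the epochs incur expected regret at most $C_1+T/20$ in their first $T$ time units. Here $C_1$ does not depend on the cold-start stage. Set $T_1=\lceil20(C_1+1/\nu)\rceil$.

We choose $A,n_*,k_*$, in this order, so that the cold-start stage has expected regret at most $1/\nu$. The contributions per user are as follows.

1. Disliked anchors before the first liked one contribute at most $\sum_{j\ge1}(1-\nu)^j=1/\nu-1$.
2. Users who like no anchor contribute at most $(1-\nu)^AT_1$, because arrivals are independent of the anchors' types. Choose $A$ to make this at most $1/4$.
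3. Let $T_u$ count the arrivals of $u$ in this stage. Arrivals after the user's pool is exhausted contribute at most $\mathbb E(T_u-n_*)_+\le(T_1^2+T_1)/n_*$. Choose $n_*$ to make this at most $1/4$.
4. A user who dislikes an item of the chosen pool disagrees on that item and its anchor. With accurate panels, Lemma A.2(2) bounds this contribution by $CAn_*/k_*$. Choose $k_*\ge2$ to make this at most $1/4$.
5. Building the pools, and the event that some panel is inaccurate, contribute $O(N^{-1/2})$ by Lemmas A.1 and A.2(3). This is at most $1/4$ for $N\ge N_0$.

Thus $\mathbb E\mathcal R(T)\le1/\nu\le T/10$ for $10/\nu\le T\le T_1$. For $T>T_1$ we have $\mathbb E\mathcal R(T)\le1/\nu+C_1+T/20\le T/10$. The definition of cold-start time is met with starting time $0$ and $\Gamma=10/\nu$. ∎

### C.3 Proof of Theorem 5.3

Let $b=2^d\ge5$ and $q=\lfloor1/(2\nu)\rfloor+1$. Then
$$3\le q\le b,\qquad \frac{4\nu}3<\frac1q<2\nu.$$
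Each item will have a uniformly random *genre* in $[q]$, and each user will like items of only one genre.

**Short horizons.** Let $T<N^{1/d}$, so that a constant lower bound suffices. Give each user an independent uniform genre, and let the user like exactly the items of that genre. With probability $1-o(1)$ as $N\to\infty$, this gives $q\le b$ equally likely types satisfying (A1) and (A2).

Averaged over this choice, a user's first recommendation is disliked with probability $1-1/q\ge2/3$. Each user arrives in the first $N$ steps with probability at least $1-1/e$. Since $\mathcal R(1)\le1$, some valid instance has $\mathbb E\mathcal R(T)\ge\mathbb E\mathcal R(1)\ge1/3$.

**The construction.** Now let $N^{1/d}\le T\le T_{\max}$. Put
$$\varepsilon=(NT)^{-1/(d+1)},\qquad m=\lceil\varepsilon N\rceil.$$
Then $\varepsilon\le N^{-1/d}$, $m\ge\ln^2N$ and $\varepsilon T\ge1$. We must prove a lower bound of $c\varepsilon T$.

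Let $H$ be the largest even integer with $2^H\le N/(40bqm)$, and let $K=qb^H$. For large $N$,
$$H\ge2,\qquad\varepsilon H\le\tfrac14,\qquad cN\le c\varepsilon NT=c\varepsilon^{-d}\le K\le qN^d.$$

Each item receives an independent uniform *label* $(g,x)\in[q]\times\mathbb Z_b^H$, where $g$ is its genre. The labels are the leaves of a tree. The path to $(g,x)$ consists of the root, the node $g$, and the nodes $(g,x_h,\dots,x_H)$ for $h=H,\dots,1$. Call the nodes with $h\le H/2$ *low*.

Split the users into $q$ blocks of size $B$ or $B+1$, where $B=\lfloor N/q\rfloor\ge N/(2q)$. Users in block $g$ dislike all genres other than $g$. Define
$$a_1=1,\qquad a_{h+1}=2a_h+4hm.$$
Then $a_h/2^h\le\frac12+2m\sum_{j\ge1}j2^{-j}\le5m$. Block $g$ contains two kinds of users.

- *Skeleton users.* For each $h\le H$ and $y\in\mathbb Z_b$, there are $a_h$ users who dislike $(g,x)$ exactly when $x_h=y$. This uses at most $10bm2^H\le N/(4q)$ users of the block.
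- *Noisy users.* Each remaining user *vetoes* each low node of genre $g$ independently with probability $\varepsilon$. The user likes $(g,x)$ unless they have vetoed a node on its path.

At least $3N/4$ users are noisy. The vetoes determine a type for each label, and hence a measure $\mu$. The skeleton fixes the geometry, while the vetoes make the instance hard. We show that

- **(A)** $\mu$ satisfies (A1) and (A2) with probability $1-o(N^{-d})$;
- **(B)** averaged over the vetoes, every algorithm has $\mathbb E\mathcal R(T)\ge c\varepsilon T$.

Invalid instances contribute at most $T\cdot o(N^{-d})=o(1)$ to the average, so (A) and (B) prove the theorem.

*Proof of (A).* There are at most $2K$ low nodes. By (E1), all of them receive at most $2m$ vetoes, except with probability $2Ke^{-m/3}$.

A low node lies on the paths of at most a fraction $b^{-H/2}$ of the labels of its genre. For a given noisy user, the sum of these fractions over vetoed nodes has mean $\varepsilon H/2\le1/8$. By (E1), after rescaling, this sum is at most $1/4$ for all noisy users, except with probability $N\exp(-b^{H/2}/24)$.

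Both failure probabilities are $o(N^{-d})$. Assume that neither failure occurs.

Each user then likes a random item with probability in $[3/(4q),1/q]\subset[\nu,2\nu]$. Each item is disliked by at most $10m2^H+Hm\le11m2^H\le B/8$ users of its own block. It is therefore liked by between $7B/8$ and $B+1$ users. This gives (A2) for large $N$.

For (A1), let $\delta=N\gamma$ denote Hamming distance. For $z\in\mathbb Z_b^H$ put $\|z\|=\sum_h2a_h\mathbf 1\{z_h\ne0\}$. Within one genre, suppose that the largest index of a nonzero entry of $z$ is $h$. The paths of $x$ and $x+z$ then differ in $h$ nodes each, so
$$\|z\|\le\delta(x,x+z)\le\|z\|+4hm.\tag{4}$$
Two labels of the same genre are at distance at most $B/4$, and two labels of different genres are at distance at least $7B/4$. In particular, distinct labels have distinct types.

Let $\sigma z=(z_2,\dots,z_H,0)$. We claim that
$$2\delta(x,x+\sigma z)\le\delta(x,x+z).\tag{5}$$
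This is clear if $\sigma z=0$. Otherwise let $h$ be the largest index of a nonzero entry of $\sigma z$. By (4) and the identity $2a_{j+1}=4a_j+8jm$,
$$2\delta(x,x+\sigma z)\le\sum_{j\le h}4a_j\mathbf 1\{z_{j+1}\ne0\}+8hm\le\sum_{j\le h}2a_{j+1}\mathbf 1\{z_{j+1}\ne0\}\le\|z\|.$$
The left inequality in (4) now gives (5).

Fix a center and a Hamming radius $r$. If $2r<7B/4$, the ball of radius $2r$ lies within one genre. By (5), the map $x+z\mapsto x+\sigma z$ sends it into the ball of radius $r$, and this map is at most $b$-to-one. If $2r\ge7B/4$, the ball of radius $r$ contains a whole genre and so has mass at least $1/q\ge1/b$. In both cases the ratio of masses is at most $b=2^d$.

*Proof of (B).* Consider the first $NT$ steps. Let $Z$ be the number of dislikes and $M$ the number of distinct items recommended. The first recommendation of an item is disliked with conditional probability at least $1-1/q$, so
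$$\mathbb EZ\ge\tfrac12\mathbb EM.\tag{6}$$

Say that a noisy user $u$ *visits* a low node when $u$ receives an item whose path contains that node. Let $Y_u$ be the number of distinct low nodes that $u$ visits.

Condition on the labels, the arrivals, the algorithm's randomness, and the veto variables of all user–node pairs visited so far. These determine the next recommendation. The veto variables of unvisited pairs are still independent with parameter $\varepsilon$. Suppose the next recommendation makes a noisy user visit $j\le H/2$ new nodes. It is disliked with probability at least $1-(1-\varepsilon)^j\ge\varepsilon j/2$ if its genre is the user's own, and with probability one otherwise. Summing over steps gives
$$\mathbb EZ\ge\frac\varepsilon2\sum_{u\text{ noisy}}\mathbb EY_u.\tag{7}$$

We next show that a user cannot receive many items while visiting few nodes, unless $M$ is large. Number the items in order of first use, and extend their labels to an infinite independent uniform sequence. For a nonempty set $S$ of labels, let $y(S)$ be the number of low nodes on their paths. Let $n(S)$ be the number of items among the first $K$ whose label is in $S$. Define the event
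$$\mathcal G=\{n(S)\le(4b+4)\,y(S)\text{ for every }S\}.$$

If $y(S)=y$, the paths of $S$ contain at most $2y/H$ nodes with $h=H/2$, and each of these has $H/2+2$ strict ancestors. So the paths form a subtree with at most $4y$ nodes. Listing, in breadth-first order, a $b$-bit indicator of the children of each node specifies this subtree. Hence at most $2^{4by}$ sets $S$ have $y(S)=y$.

Each $n(S)$ is binomial with mean $|S|\le y(S)$, so $\mathbb E2^{n(S)}\le e^{y(S)}$. By Markov's inequality and a union bound,
$$\mathbb P(\mathcal G^c)\le\sum_{y\ge1}2^{4by}e^y2^{-(4b+4)y}=\sum_{y\ge1}(e/16)^y<\tfrac14.$$

If $\mathbb P(M>K)\ge1/4$, then (6) gives $\mathbb EZ\ge K/8\ge c\varepsilon NT$.

Suppose instead that $\mathbb P(M>K)<1/4$. By (E2), noisy users receive at least $NT/4$ recommendations with probability at least $3/4$. So with probability at least $1/4$, this event, $\mathcal G$ and $\{M\le K\}$ all occur. In that case each noisy user $u$ receives at most $(4b+4)Y_u$ recommendations, because those recommendations are distinct items among the first $K$. By (7),
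$$\mathbb EZ\ge\frac\varepsilon2\cdot\frac14\cdot\frac{NT}{4(4b+4)}.$$
In both cases $\mathbb E\mathcal R(T)=\mathbb EZ/N\ge c\varepsilon T$. ∎

## Appendix D. More on Doubling Dimension

The following consequences of (A1) are standard.

**Proposition D.1.** *Let $x\in\mathcal S$ and $0<\rho\le R$.*

1. *$\mu(\mathcal B(x,R))\le(2R/\rho)^d\mu(\mathcal B(x,\rho))$. In particular, $|\mathcal S|\le(4N)^d$.*
2. *The set $\mathcal S\cap\mathcal B(x,R)$ is covered by at most $(12R/\rho)^d$ balls of radius $\rho$.*
3. *$\sum_y\mu(y)e^{-\gamma(x,y)/\rho}\le C\mu(\mathcal B(x,\rho))$.*

*Proof.* (1) Apply (A1) $\lceil\log_2(R/\rho)\rceil$ times. Taking $R=1$ and $\rho=1/(2N)$ gives $\mu(x)\ge(4N)^{-d}$.

(2) Take a maximal subset of $\mathcal S\cap\mathcal B(x,R)$ with pairwise distances greater than $\rho$. The balls of radius $\rho$ around its points form a cover. The balls $\mathcal B(y,\rho/2)$ around its points are disjoint subsets of $\mathcal B(x,2R)$. Since $\mathcal B(x,2R)\subset\mathcal B(y,3R)$, part (1) shows that each has mass at least $(\rho/(12R))^d\mu(\mathcal B(x,2R))$.

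(3) Splitting into dyadic shells bounds the sum by $\mu(\mathcal B(x,\rho))\big(1+\sum_{j\ge1}2^{jd}e^{-2^{j-1}}\big)$. ∎

## Appendix E. Chernoff Bound

Let $X$ be a sum of independent $[0,1]$-valued variables, or a hypergeometric variable, with mean $\bar X$. Then $\mathbb Ee^{\lambda X}\le\exp(\bar X(e^\lambda-1))$ for every real $\lambda$. The hypergeometric case follows from the independent one by [16, Theorem 4]. Markov's inequality gives
$$\mathbb P(X\ge2y)\le e^{-y/3}\qquad\text{for }y\ge\bar X,\tag{E1}$$
$$\mathbb P(X\le y/2)\le e^{-y/8}\qquad\text{for }0\le y\le\bar X,\tag{E2}$$
$$\mathbb P(X\ge2\bar X+z)\le e^{-z}\quad\text{and}\quad\mathbb P(X\le\bar X/2-z)\le e^{-z}\qquad\text{for }z\ge0.\tag{E3}$$
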